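# Optimal estimation of the lead-lag parameter between a price and its latent fractional volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time lag between the shocks to a price and the shocks to its volatility. The volatility is an unknown monotone function of a fractional Brownian motion (fBM) with Hurst parameter $H\in(0,1)$, and it is not observed. The data are $n$ returns on a fixed interval. We prove that the minimax rate for a nonzero lag is $n^{-(3/2-H)}$ if $H\le1/2$ and $n^{-1/(2H)}$ if $H\ge1/2$. Thus the lag can be determined more precisely than the sampling interval if and only if the volatility is rough. One estimator attains these rates without knowledge of the Hurst parameter, the correlation, the volatility function or the sign of the lag. In the rough case it satisfies a feasible central limit theorem. The lower bound is proved in the continuous-time model, by a coupling combined with a time change that fixes the observation times.

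## 1. Introduction

A fall in a stock price tends to come with a rise in its volatility. The two classical explanations differ in which of the two moves first. In the leverage effect of Black (1976) the price leads. In the volatility feedback effect of Campbell and Hentschel (1992) the volatility leads. Empirical studies of this question use cross-correlations between returns and squared or absolute returns; see Bouchaud et al. (2001) and Bollerslev et al. (2006).

For two *observed* processes there is a statistical theory of such lags. Hoffmann et al. (2013) treat semimartingales by maximizing a shifted Hayashi–Yoshida contrast. Chiba (2017) considers

$$X^1_t=X^1_0+\sigma_1B^1_{t+\theta}+A^1_t,\qquad X^2_t=X^2_0+\sigma_2B^2_t+A^2_t,$$

where $B^1,B^2$ are fBMs built from correlated Brownian motions (BMs), with possibly different Hurst parameters above $1/2$. His estimator does not use the Hurst parameters. Under equidistant or Poisson sampling its error is $o_p(n^{-1+\epsilon})$ for every $\epsilon>0$. He raises the questions of smaller Hurst parameters, better rates and noisy observations.

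A pair of this kind, with Hurst parameters $1/2$ and $H$, drives the fractional volatility models with leverage (Bayer et al. 2016; see also Comte and Renault 1998, Gatheral et al. 2018). Inserting a lag into it gives

$$dX_t=dA_t+f(V_{t-\theta})\,dB_t,\tag{1.1}$$

where $V$ is an fBM correlated with the BM $B$. The price leads if $\theta>0$, and the volatility leads if $\theta<0$. Here only $X$ is observed. How accurately do the prices alone determine $\theta$?

One could try to estimate the volatility path first. An average of $\ell$ squared returns has relative error $\ell^{-1/2}$, while the volatility moves by $(\ell/n)^H$ over the same window. So the path can be followed only down to the time scale $n^{-1/(2H+1)}$. We show that, for every $H$, the lag can be found far more precisely. The optimal rate is

$$v_n=\begin{cases}n^{-(3/2-H)},&0<H\le1/2,\\ n^{-1/(2H)},&1/2\le H<1.\end{cases}\tag{1.2}$$

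Related work addresses different questions. Koike (2016) obtains the rate $n^{-3/2}$ for a small lag between two observed BMs. Hayashi and Koike (2016) estimate lags between observed prices scale by scale, and Shiotani et al. (2026) give minimax results for observed point processes. Küchler and Kutoyants (2000) estimate a delay in a drift. For latent volatility, the size of the leverage effect is estimated by Wang and Mykland (2014) and, under rough volatility, by Chen et al. (2026). Chong et al. (2024) find the minimax rate for $H$ when $B$ and $V$ are independent. We know of no earlier upper or lower bound for the lag in (1.1).

Section 2 collects the tools and Section 3 states the model. Section 4 defines the estimator and states the theorems. The upper bound and the central limit theorem are proved in Section 5, and the lower bound in Section 6. Section 7 gives examples.

## 2. Preliminaries

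### 2.1. Tools from stochastic calculus

Let $Z$ be an isonormal Gaussian process over $\mathcal H=L^2(\mathbb R;\mathbb R^2)$. We identify $y\in L^2(\mathbb R)$ with $(y,0)\in\mathcal H$ and put $B_t=Z(\mathbf 1_{[0,t]})$. We write $D_s$ for the first component of the Malliavin derivative and $D_y=\int y(s)D_s\,ds$. The $d$-fold Skorokhod integral with respect to $B$ is $\mathbb I_d$. On deterministic kernels it is the multiple Wiener integral. The norms of $L^p(\Omega)$ and of the Sobolev space $\mathbb D^{3,p}$ are $\|\cdot\|_p$ and $\|\cdot\|_{3,p}$.

By Meyer's inequality (Nourdin and Peccati 2012, Theorem 2.5.5) and Minkowski's inequality, for $d\le3$ and $p\ge2$,

$$\|\mathbb I_d(u)\|_p\le C_p\Big(\int\|u(s_1,\dots,s_d)\|_{3,p}^2\,ds_1\cdots ds_d\Big)^{1/2}.\tag{2.1}$$

We need a product formula for random integrands. It is a form of the usual integration by parts rules.

**Definition 2.1.** Let $u^1,\dots,u^N$, $N\le3$, belong to $\mathbb D^\infty(L^2[0,1])$. A *diagram* gives each of the variables $s_1,\dots,s_N$ exactly one of three roles:

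- it is *free*;
- it is *paired* with another variable;
- it is the tail of one *arrow* $s_a\to s_b$, where $b\ne a$.

The head of an arrow may have any role. To obtain the *value* of the diagram, start from $\prod_au^a(s_a)$ and apply $D_{s_a}$ to the factor $u^b(s_b)$ for each arrow $s_a\to s_b$. Then set paired variables equal, integrate out the variables that are not free, and apply $\mathbb I_d$ in the $d$ free variables.

**Lemma 2.2.** *The product $\prod_a\mathbb I_1(u^a)$ is the sum of the values of all diagrams.*

*Proof.* Iterating $\mathbb I_1(Fy)=FZ(y)-D_yF$ gives

$$\mathbb I_d(F\,y_1\otimes\dots\otimes y_d)=\sum_{S\subset\{1,\dots,d\}}(-1)^{|S|}\Big(\prod_{a\in S}D_{y_a}\Big)F\cdot\mathbb I_{d-|S|}\Big(\bigotimes_{a\notin S}y_a\Big).\tag{2.2}$$

First let $u^a=F_ay_a$ with $y_a$ deterministic. Let $D^b_y$ act on $F_b$ only, and let no derivative act on the $Z(y_a)$. Then

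$$\prod_a\mathbb I_1(u^a)=\prod_a\Big(\big[Z(y_a)-D_{y_a}\big]+\sum_{b\ne a}D^b_{y_a}\Big)\,F_1\cdots F_N.$$

Expand the product. The operators $D^b_{y_a}$ give the arrows. In the product of the remaining brackets, write each product of $Z(y_a)$'s as a sum of multiple Wiener integrals by Wick's formula. This gives the pairs and, by (2.2), the integral in the free variables.

No diagram contracts two arguments of the same factor. By the Cauchy–Schwarz and Meyer inequalities, both sides are therefore continuous and multilinear on $\mathbb D^\infty(L^2[0,1])$. The general case follows by density. ∎

### 2.2. A correlated BM and fBM

Let $H\in(0,1)$, $\rho\in[-1,1]$ and $k(r)=r^{H-1/2}\mathbf 1_{\{r>0\}}$. Define

$$K_t(s)=\big(k(t-s)-k(-s)\big)\big(\rho,\sqrt{1-\rho^2}\big),\qquad V_t=Z(K_t),\qquad t\in\mathbb R.$$

This is the Mandelbrot–Van Ness representation. We have $\|K_t-K_s\|=c_H|t-s|^H$, so $V$ is a multiple of an fBM. We take its continuous version.

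Call a smooth function *tame* if it and each of its derivatives grow at most exponentially. Let $F$ be tame and let $t_1,\dots,t_N$ lie in a bounded set. The chain rule and Hölder's inequality give

$$\|F(V_{t_1},\dots,V_{t_N})\|_{3,p}\le C,\qquad \|F(V_{t_1},\dots,V_{t_N})-F(V_{t'_1},\dots,V_{t'_N})\|_{3,p}\le C\max_a|t_a-t'_a|^H,\tag{2.3}$$

for $t'_1,\dots,t'_N$ in the same set.

## 3. Model assumptions

### 3.1. Lead-lag between a price and its volatility

Fix $\delta\in(0,1/2)$ and put $\Theta=(-\delta,\delta)$.

**Assumption 3.1.** For $\theta\in\Theta$ and $t\in[0,1]$,

$$X_t=X_0+A_t+\mathbb I_1(\sigma\mathbf 1_{[0,t]}),\qquad\sigma_t=f(V_{t-\theta}),$$

where

- (A1) $H\in(0,1)$ and $0<|\rho|\le1$;
- (A2) $f$ is tame and positive, and $f'$ has no zero;
- (A3) $A$ has Lipschitz paths. If $A$ depends on $\theta$, its Lipschitz constant is bounded in probability uniformly in $\theta$.

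**Remark 3.2.** For $\theta\ge0$ the integral is an Itô integral. For $\theta<0$ the volatility anticipates $B$. One could then use the limit of forward Riemann sums instead. It differs from our integral by the Lipschitz process $\rho k(-\theta)\int_0^tf'(V_{s-\theta})\,ds$. So the results for lags away from zero hold under both conventions.

### 3.2. Observation

We observe $X$ at the times $t_i=i/n$, $i=0,\dots,n$.

**Notation 3.3.** We set

- $I_i=(t_{i-1},t_i]$, $e_i=\sqrt n\,\mathbf 1_{I_i}$ and $Y_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}})$;
- $\tau=n\theta$, the lag measured in sampling intervals;
- $\gamma=H+1/2$, $\bar H=H\wedge1/2$ and $g=2ff'$;
- $J=\{j\in\mathbb Z: bn+1\le j\le(1-b)n\}$ for a fixed $b\in(\delta,1/2)$.

## 4. Construction of an estimator for the lead-lag parameter

### 4.1. The idea for the estimator

We use the empirical leverage function

$$\mathcal C_n(m)=\sum_{j\in J}Y_jY_{j+m}^2,\qquad m\in\mathbb Z,\ |m|\le bn.$$

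Put $\Psi(x)=x_+^{\gamma+1}/(\gamma(\gamma+1))$ and

$$\psi(x)=\int k(x+y)(1-|y|)_+\,dy=\Psi(x+1)-2\Psi(x)+\Psi(x-1),\qquad \Lambda_n=\frac\rho n\sum_{j\in J}f(V_{t_j-\theta})\,g(V_{t_j}).$$

Section 5 makes precise the following description of $\mathcal C_n$ near $\tau$:

$$\mathcal C_n(m)\approx\text{baseline}+n^{1-H}\Lambda_n\,\psi(m-\tau)+\sqrt n\times\text{white noise}.$$

The function $\psi$ vanishes on $(-\infty,-1]$ and behaves like $x^{H-1/2}$ for large $x$. So we have to locate the onset of a power law of unknown exponent.

A Haar filter of length $\ell$ removes the baseline. Its signal-to-noise ratio near $\tau$ is $n^{1/2-H}\ell^H$. If $H\ge1/2$, the onset can be followed down to $\ell\approx n^{1-1/(2H)}$. We need not know this scale, because all later corrections add up to the same order.

If $H<1/2$, the signal dominates even at $\ell=1$. Summing twice turns $\psi$ into the pure power $\Psi$. Three values of a power function determine its origin, whatever its amplitude and exponent.

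The use of wavelet coefficients to locate a cusp goes back to Wang (1995) and Raimondo (1998). The exponent $1/(2H)$ is the one for a cusp of order $H-1/2$ in the theory of Ibragimov and Has'minskii (1981).

### 4.2. Definition of the estimator

**Definition 4.1 (search over scales).** Put

$$\mathcal U_n(\ell,m)=\sum_{a=m+1}^{m+\ell}\mathcal C_n(a)-\sum_{a=m-\ell+1}^{m}\mathcal C_n(a),\qquad\mathcal G_\ell=(\ell/32)\mathbb Z.$$

Let $\ell_n$ be the largest power of two not exceeding $n/\log n$. Let $\hat m_{\ell_n}$ maximize $|\mathcal U_n(\ell_n,m)|$ over $m\in\mathcal G_{\ell_n}$ with $|m|\le\delta n+\ell_n$. For $\ell=\ell_n/2,\ell_n/4,\dots,32$, let $\hat m_\ell$ maximize $|\mathcal U_n(\ell,m)|$ over $m\in\mathcal G_\ell$ with $|m-\hat m_{2\ell}|\le3\ell$. In case of a tie take the smallest maximizer.

For the second stage let $L(x)=\log(1+1/x)$ and $\eta(x)=L(x+1)/L(x)$ for $x>0$. Since $L(x)=\int_0^\infty e^{-xu}(1-e^{-u})u^{-1}du$, we have $(\log L)''>0$. Hence $\eta'>0$.

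**Definition 4.2 (interpolation).** For integers $m$ and $q\ge2$, put

$$S_i=\sum_{a=m-q}^{m+q+i}(m+q+i-a)\big(\mathcal C_n(a)-\mathcal C_n(m-q)\big),\qquad i=0,1,2.$$

If $\log(S_2/S_1)/\log(S_1/S_0)$ is defined and equals $\eta(x)$ for some $x\in(1/2,2q)$, set $T_q(m)=m+q-x$. Otherwise set $T_q(m)=m$. The lead-lag estimator is

$$\hat\theta_n=\frac1n\sum_m(1-|\check\tau-m|)_+\,T_3(m),\qquad\text{where }\check\tau=T_{34}(\hat m_{32}).$$

Its standard error $\hat s_n\ge0$ is defined by

$$\hat s_n^2=\frac2{3n^2}\Big(\sum_a\nabla_a^2\Big)\sum_{j\in J}Y_j^2Y^4_{j+\hat m_{32}},\qquad\nabla_a=\sum_m(1-|\check\tau-m|)_+\frac{\partial T_3(m)}{\partial\,\mathcal C_n(a)}.$$

The derivative is taken to be zero when the default value of $T_3(m)$ is used.

For large $n$, all lags used lie in $[-bn,bn]$. Neither $\hat\theta_n$ nor $\hat s_n$ involves $H$, $\rho$ or $f$. We can now state the main results, with $v_n$ as in (1.2).

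**Theorem 4.3 (upper bound).** *Suppose Assumption 3.1 holds, and let the lag $\theta=\theta_n\in\Theta$ depend on $n$ in any way.*

1. *We have $\hat\theta_n-\theta_n=O_p(v_n\vee n^{-1})$.*
2. *If $\inf_n|\theta_n|>0$, then $\hat\theta_n-\theta_n=O_p(v_n)$.*

**Theorem 4.4 (central limit theorem).** *Suppose Assumption 3.1 holds with $H<1/2$ and a fixed $\theta\ne0$. Then*

$$(\hat\theta_n-\theta)/\hat s_n\to^dN(0,1).$$

*Both $\hat s_n/v_n$ and $v_n/\hat s_n$ are bounded in probability.*

**Theorem 4.5 (lower bound).** *Suppose Assumption 3.1 holds with $X_0=0$ and $A=0$. For every nonempty open interval $\Theta_0\subset(0,\delta)$,*

$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\theta\in\Theta_0}\mathbb P_\theta\{|\tilde\theta_n-\theta|>cv_n\}=1.$$

*The infimum is over all estimators, including those that use $H$, $\rho$ and $f$.*

Hence $v_n$ is the minimax rate over $\{\delta_0\le|\theta|<\delta\}$ for every $\delta_0\in(0,\delta)$. If $H\ge1/2$, it is also the minimax rate over all of $\Theta$. Adaptation to $(H,\rho,f)$ costs no logarithmic factor.

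**Remark 4.6.**

1. By Theorem 4.3(1), the sign of $\hat\theta_n$ consistently decides which of price and volatility leads whenever $|\theta_n|/(v_n\vee n^{-1})\to\infty$.
2. The contrasts of Hoffmann et al. (2013) and Chiba (2017) use both processes, and their error bounds stop just short of the mesh $1/n$. Here one process is latent, and yet $v_n=o(1/n)$ for every $H<1/2$. As $H\downarrow0$, the exponent tends to the value $3/2$ found by Koike (2016) for observed BMs.
3. We do not claim an error $o_p(1/n)$ at $\theta=0$, or that the asymptotic variance is optimal. The lower bound is proved at positive lags, which suffices for the minimax statements. Microstructure noise is not treated.

## 5. Proofs of Theorems 4.3 and 4.4

**Notation 5.1.** We write $\lesssim$ for an inequality up to a constant that does not depend on $n$, on the lag or on the filter. It may depend on $p$, on the other model parameters and on an assumed lower bound for $|\theta|$. Put $\chi=0$ if $H\ge1/2$ or $\inf_n|\theta_n|>0$, and $\chi=1$ otherwise.

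A *filter of length $\ell$* is a deterministic sequence $w$ with $\sum_mw_m=0$ and $|w_m|\le1$, supported by at most $2\ell$ consecutive integers in $[-bn,bn]$. Here $1\le\ell\le n$. We put

$$\mathcal C_n(w)=\sum_mw_m\mathcal C_n(m),\qquad\psi(w)=\sum_mw_m\psi(m-\tau),\qquad\beta(\ell)=n^{1-H}\ell^\gamma.$$

We may assume that the Lipschitz constant of $A$ is bounded by a deterministic number. Indeed, it suffices to replace $A$ by zero on an event of arbitrarily small probability. The continuous functions $f$ and $g$ have no zero, and $V$ is bounded on $[-2,2]$. Therefore, uniformly in $\theta$,

$$\Lambda_n=O_p(1),\qquad1/\Lambda_n=O_p(1).\tag{5.1}$$

### 5.1. Expansion of the contrast

The leading part of $\mathcal C_n(w)$ is

$$R(w)=\rho n^{3/2}\sum_{j\in J}\sum_mw_m\int_{I_j}\int_{I_{j+m}}f(V_{s-\theta})\,g(V_{t-\theta})\,k(t-s-\theta)\,dt\,ds.$$

**Proposition 5.2.** *For $p\ge2$ and every filter of length $\ell$,*

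$$\|\mathcal C_n(w)-R(w)\|_p\lesssim\sqrt{n\ell}+\sqrt n\,\ell\,(\ell/n)^H+\chi\big(n^{1-H}+n^{-2H}\beta(\ell)\big).$$

*Proof.* For $|m|\le n$ put $\alpha(m)=\big(\int_{|nr-m+\tau|\le1}k(r)^2dr\big)^{1/2}$. Direct integration gives $\alpha(m)\lesssim n^{-\bar H}(1+|m-\tau|)^{\bar H-1/2}$. Hence

$$\alpha(m)\lesssim n^{-\bar H},\qquad\sum_{|m|\le n}\alpha(m)^2\lesssim1,\qquad\sum_m|w_m|\,\alpha(\pm m)\lesssim\sqrt\ell\,(\ell/n)^{\bar H},\tag{5.2}$$

and

$$\alpha(0)+\min\{\alpha(m),\alpha(-m)\}\lesssim n^{-1/2}\qquad\text{if }\chi=0.\tag{5.3}$$

First let $A=0$, so that $Y_i=M_i:=\mathbb I_1(\sigma e_i)$. Apply Lemma 2.2 to $M_jM_{j+m}M_{j+m}$, with variables $s\in I_j$ and $t,t'\in I_{j+m}$. Note that

$$D_s\sigma_t=\rho f'(V_{t-\theta})\,k(t-s-\theta),\qquad s>0.$$

Give the weight $\alpha(m)$ to an arrow leaving $s$, the weight $\alpha(-m)$ to an arrow entering $s$, and the weight $\alpha(0)$ to an arrow between $t$ and $t'$. Let $\pi_m$ be the product of the weights in a diagram. If $s$ is paired, only $m=0$ contributes, and we set $\pi_m=0$ for $m\ne0$.

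Fix $(j,m)$ and a diagram with $d$ free variables, and integrate out the others. The resulting kernel is supported by a product of $d$ cells. At each point its $\|\cdot\|_{3,p}$-norm is $\lesssim n^{d/2}\pi_m$.

To see this, bound the random factors by (2.3). Then integrate out, one at a time, the tails that receive no remaining arrow. By the Cauchy–Schwarz inequality, each gives at most the weight of its arrow. Any arrows that remain form a cycle of length two or three. The Cauchy–Schwarz inequality in one variable of the cycle removes two arrows, and a third is treated as before. A pair contributes $\int e_i^2=1$.

Now multiply by $w_m$, sum over $(j,m)$ and use (2.1). There are four cases.

**(a) The variable $s$ and at least one of $t,t'$ are free.** Different $(j,m)$ give kernels with disjoint supports. The norm is therefore $\lesssim\sqrt{n\ell}\,\max_m\pi_m\lesssim\sqrt{n\ell}$.

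**(b) The variable $s$ is free and $t,t'$ are paired.** The kernel is $\sum_j\sigma_se_j(s)\sum_mw_m\,n\int_{I_{j+m}}\sigma_t^2dt$. Since $\sum_mw_m=0$, (2.3) gives the bound $\sqrt n\,\ell(\ell/n)^H$.

**(c) The other diagrams with a free variable.** All free variables lie in one cell, $I_j$ or $I_{j+m}$. Grouping the terms by this cell gives the bound $\sqrt n\sum_m|w_m|\pi_m$. If $s$ is paired or meets an arrow, this is $\lesssim\sqrt{n\ell}$ by (5.2). Otherwise $\pi_m=\alpha(0)^2$, and

$$\ell\,\alpha(0)^2\lesssim\sqrt\ell+\ell(\ell/n)^H.\tag{5.4}$$

**(d) No variable is free.** The two diagrams that pair $t$ with $t'$ add up to $R(w)$. Each of the others has norm $\lesssim n\sum_m|w_m|\pi_m$, where $\pi_m$ is one of

$$\alpha(0)\mathbf 1_{\{m=0\}},\qquad\alpha(m)\alpha(-m)^2,\qquad\alpha(m)\alpha(-m)\alpha(0),\qquad\alpha(m)\alpha(0)^2.$$

If $\chi=0$, then (5.2) and (5.3) bound all four contributions by $\sqrt{n\ell}$. If $\chi=1$, then $\bar H=H$. In that case (5.2) bounds the first three by $n^{1-H}$ and the last by $n^{-2H}\beta(\ell)$.

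It remains to restore the drift. Write $Y_i=M_i+\mu_i$, where $|\mu_i|\lesssim n^{-1/2}$. The drift changes $\mathcal C_n(w)$ by

$$\sum_{j\in J}\mu_j\sum_mw_mM_{j+m}^2+\sum_i(Y_i^2-M_i^2)\sum_{m:\,i-m\in J}w_mY_{i-m}.\tag{5.5}$$

By (2.1), the two factors in each summand of the second term have $L^{2p}$-norms $\lesssim n^{-1/2}$ and $\lesssim\sqrt\ell$. That term is therefore $\lesssim\sqrt{n\ell}$ in $L^p$.

For the first term, apply Lemma 2.2 to $\sum_mw_mM_{j+m}^2$. Diagrams with a free variable give $\sqrt\ell$, the pair gives $\ell(\ell/n)^H$, and the diagram with two arrows gives $\ell\alpha(0)^2$. By (5.4) and the bound on $\mu_j$, this completes the proof. ∎

We next evaluate $R(w)$, first for Haar filters at all scales. Put

$$G(x)=(x+1)_+^\gamma-2x_+^\gamma+(x-1)_+^\gamma,\qquad G_\ell(m)=\int_0^1G\Big(\frac{m+y-\tau}\ell\Big)dy.$$

**Lemma 5.3.** *For $p\ge2$ and $|m|+\ell\le bn$,*

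$$\Big\|\frac{\gamma\,\mathcal U_n(\ell,m)}{\beta(\ell)}-\Lambda_nG_\ell(m)\Big\|_p\lesssim\varepsilon(\ell):=n^{H-1/2}\ell^{-H}+(\ell/n)^{\bar H}+\chi\ell^{-\gamma}.$$

*Proof.* Let $w$ be the filter that defines $\mathcal U_n(\ell,m)$. The bound in Proposition 5.2 is $\lesssim\beta(\ell)\varepsilon(\ell)$. Telescoping gives

$$\sum_{a\le m}\psi(a-\tau)=\gamma^{-1}\int_0^1(m+y-\tau)_+^\gamma\,dy,$$

so $\psi(w)=\gamma^{-1}\ell^\gamma G_\ell(m)$. We also have

$$n^{3/2}\int_{I_j}\int_{I_{j+a}}k(t-s-\theta)\,dt\,ds=n^{-H}\psi(a-\tau)\le\alpha(a).\tag{5.6}$$

In $R(w)$, replace $f(V_{s-\theta})g(V_{t-\theta})$ by $f(V_{t_j-\theta})g(V_{t_{j+m}-\theta})$, where $m$ is the centre of the filter. By (2.3) and (5.2), the error is

$$\lesssim n(\ell/n)^H\sqrt\ell\,(\ell/n)^{\bar H}=\beta(\ell)(\ell/n)^{\bar H}.$$

By (5.6), the sum over lags now factors out as $n^{-H}\psi(w)$. Replace $t_{j+m}-\theta$ by $t_j$ to obtain $n^{1-H}\Lambda_n\psi(w)$. Since $\gamma<3/2$, we have $|G(x)|\lesssim(1+|x|)^{-1/2}$. With $x=|m-\tau|\le n$, the second error is therefore

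$$\lesssim\beta(\ell)(1+x/\ell)^{-1/2}(x/n)^H\le\beta(\ell)(\ell/n)^{\bar H}.\qquad∎$$

The relative error $n^{-H}$ at bounded scales is too large for the rate $v_n$ when $H<1/4$. The next lemma improves it by averaging over time.

**Lemma 5.4.** *Let $H<1/2$ and $\inf_n|\theta_n|>0$. For filters supported within a bounded distance of $\tau$,*

$$\|R(w)-n^{1-H}\Lambda_n\psi(w)\|_2\lesssim n^{1/2-H}.$$

*Consequently $\mathcal C_n(w)=n^{1-H}\Lambda_n\psi(w)+O_p(\sqrt n)$.*

*Proof.* Put $F(s,r)=f(V_{s-\theta})g(V_{s+r})$ and $E_r(s)=F(s,r)-F(\lceil ns\rceil/n,0)$. Substitute $t=s+\theta+r$ and use (5.6). The difference to be estimated becomes

$$\rho n^{3/2}\int_0^{c/n}k(r)\int_0^1E_r(s)\,\tilde w(s,r)\,ds\,dr,$$

for a constant $c$ and a deterministic function $\tilde w$ with $|\tilde w|\le1$. Since $n^{3/2}\int_0^{c/n}k\lesssim n^{1-H}$, it suffices to show that

$$\int_0^1\!\!\int_0^1\big|\mathbb E\{E_r(s)E_r(s')\}\big|\,ds\,ds'\lesssim n^{-1},\qquad0\le r\le c/n.\tag{5.7}$$

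Let $\Phi$ be tame, and let $U,U'$ be independent centred Gaussian vectors with bounded covariances. Differentiating $\mathbb E\Phi(\sqrt z\,U+\sqrt{1-z}\,U')$ in $z$ and integrating by parts gives

$$|\mathbb E\Phi(U)-\mathbb E\Phi(U')|\lesssim\max_{a,a'}|\mathbb EU_aU_{a'}-\mathbb EU'_aU'_{a'}|.$$

Expand $\mathbb E\{E_r(s)E_r(s')\}$ into four terms, two with each sign. Each is obtained from $\mathbb E\{F(s,0)F(s',0)\}$ by moving the four time arguments by $O(1/n)$. The covariance formula of fBM thus gives

$$|\mathbb E\{E_r(s)E_r(s')\}|\lesssim\sum_x\int_{|y|\le c'/n}|x+y|^{2H-1}dy,$$

where $x$ runs over $s$, $s'$, $s-\theta$, $s'-\theta$, $s-s'$, $s-s'\pm\theta$ and $\theta$. The term $x=\theta$ is $O(1/n)$ because $\theta$ stays away from zero. The other terms have integral $O(1/n)$ in $(s,s')$, because $|x|^{2H-1}$ is locally integrable. This proves (5.7). The last assertion follows from Proposition 5.2. ∎

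### 5.2. Proof of Theorem 4.3

**The shape of $G$.** The following bounds hold for every $\gamma\in(1/2,3/2)$. We have $G=0$ on $(-\infty,-1]$ and $G\ge(15/16)^{3/2}>0.9$ on $[-1/16,0]$. For $x\ge1$,

$$G(x)=\gamma(\gamma-1)\int(x+y)^{\gamma-2}(1-|y|)_+\,dy,$$

so $|G(x)|\le|G(1)|=|2^\gamma-2|<0.83$.

For dyadic $\ell\ge32$, let $m_\ell$ be the point of $\mathcal G_\ell$ with $-\ell/32<m_\ell+1-\tau\le0$. Then

$$G_\ell(m_\ell)>0.9,\qquad|G_\ell(m)|<0.83\quad\text{if }|m-\tau|\ge\ell+1.\tag{5.8}$$

**The search over scales.** Fix $\lambda>0$ and $p>1/\bar H$. Call a scale $\ell<\ell_n$ *good* if the random error in Lemma 5.3 is at most $\lambda/40$ in absolute value for all $m\in\mathcal G_\ell$ with $|m-\tau|\le6\ell$. There are boundedly many such $m$. For $\ell=\ell_n$, require the same for all $O(\log n)$ candidates.

By Markov's inequality and summation of geometric series, the probability that some dyadic $\ell\in[\ell_*,\ell_n]$ is not good is

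$$\lesssim\lambda^{-p}\Big\{(n^{H-1/2}\ell_*^{-H})^p+\chi\ell_*^{-\gamma p}+(\log n)\,\varepsilon(\ell_n)^p\Big\}.\tag{5.9}$$

The last term tends to zero.

Suppose that all these scales are good and that $|\Lambda_n|\ge\lambda$. We claim that $|\hat m_\ell-\tau|<\ell+1$ for every dyadic $\ell\in[\ell_*,\ell_n]$. For $\ell_n$ this follows from (5.8), since $0.9-0.83>2/40$. If the claim holds for $2\ell$, then $m_\ell$ is a candidate at scale $\ell$, and all candidates are within $6\ell$ of $\tau$. So (5.8) applies again.

The steps below $\ell_*$ move the estimate by at most $3\ell_*$ in total. Definition 4.2 moves it by at most $38$ more. Thus

$$|n\hat\theta_n-\tau|\le4\ell_*+39.$$

For $M\ge32$, let $\ell_*$ be the least power of two that is at least $M\max\{1,n^{1-1/(2H)}\}$. Then (5.9) is $\lesssim\lambda^{-p}(M^{-Hp}+o(1))$. Choose $\lambda$ small by (5.1), and then $M$ large. This proves (1), and also (2) when $H\ge1/2$.

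**The interpolation.** Let $H<1/2$ and $\inf_n|\theta_n|>0$. Now (5.9) tends to zero for $\ell_*=32$, so

$$\mathbb P\{|\hat m_{32}-\tau|\le33\}\to1.\tag{5.10}$$

Fix $q$, and let $m$ be a deterministic integer with $|m-\tau|\le q-1$. Then $\psi(a-\tau)=0$ for $a\le m-q$. Moreover, for every integer $a'$,

$$\sum_{a\le a'}(a'-a)\psi(a-\tau)=\Psi(a'-\tau).$$

Each $S_i$ is a constant multiple of $\mathcal C_n(w)$ for a filter $w$. Lemma 5.4 and (5.1) give

$$S_i=n^{1-H}\Lambda_n\big(\Psi(x+i)+O_p(n^{H-1/2})\big),\qquad x=m+q-\tau\in[1,2q-1].$$

Without the error terms, the ratio of logarithms in Definition 4.2 equals $\eta(x)$. Since $\eta'>0$, it follows that $T_q(m)=\tau+O_p(n^{H-1/2})$. This holds simultaneously for the boundedly many admissible $m$.

Taking $q=34$ and using (5.10), we get $\check\tau-\tau\to^p0$. So, with probability tending to one, every $m$ with positive weight in $\hat\theta_n$ satisfies $|m-\tau|\le2$. The weights sum to one. Taking $q=3$ gives $n\hat\theta_n-\tau=O_p(n^{H-1/2})$, which is (2). ∎

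### 5.3. Proof of Theorem 4.4

Put $m_*=\lfloor\tau\rfloor$ and

$$\Xi_a=n^{-1/2}\big\{\mathcal C_n(m_*+a)-n^{1-H}\Lambda_n\psi(m_*+a-\tau)\big\},\qquad\Gamma=2\int_b^{1-b}\sigma_s^2\,\sigma_{s+\theta}^4\,ds.$$

**Lemma 5.5.** *Let $w$ be a fixed, finitely supported sequence with $\sum_aw_a=0$. Then $\sum_aw_a\Xi_a$ converges to $(\Gamma\sum_aw_a^2)^{1/2}\zeta$, stably with respect to $Z$, where $\zeta\sim N(0,1)$ is independent of $Z$. Moreover,*

$$\frac2{3n}\sum_{j\in J}Y_j^2Y_{j+\hat m_{32}}^4\to^p\Gamma.$$

*Proof.* The variables $\xi_i=Z(e_i)$ are independent and standard normal. By (2.1)–(2.3) and (5.2),

$$\|M_i-\sigma_{t_i}\xi_i\|_p\lesssim n^{-H}.\tag{5.11}$$

The second assertion follows from (5.10), (5.11), the continuity of $\sigma$ and the law of large numbers for the $\xi_i$.

Next consider the drift. By (5.5), it contributes $\int_0^1A'(s)Q_n(s)\,ds+o_p(1)$ to $\sum_aw_a\Xi_a$, where

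$$Q_n=\sum_{j\in J}\sum_aw_a\big(M_{j+m_*+a}^2\mathbf 1_{I_j}+2M_jM_{j+m_*+a}\mathbf 1_{I_{j+m_*+a}}\big).$$

The functions $Q_n$ are bounded in $L^2(\Omega\times[0,1])$. Since $\sum_aw_a=0$ and $|m_*|\to\infty$, the same law of large numbers gives $\int_0^tQ_n\to^p0$ for each $t$. Approximating $A'$ in $L^2[0,1]$ by its dyadic averages shows that the drift contributes $o_p(1)$.

Now return to the diagrams in Proposition 5.2. The length is bounded, and $m=0$ is outside the support for large $n$. Case (b) is $O(n^{1/2-H})$, and so is every diagram with both a free variable and an arrow. The remainders in case (d) are $O(1)$, because $\alpha(-m)+\alpha(0)\lesssim n^{-1/2}$ on the support. By Lemma 5.4, only the diagram with three free variables is left:

$$\sum_aw_a\Xi_a=n^{-1/2}\sum_{j\in J}\sum_aw_a\,\mathbb I_3\big(\sigma e_j\otimes(\sigma e_{j+m_*+a})^{\otimes2}\big)+o_p(1).$$

Divide $[b,1-b]$ into $N$ equal blocks with left endpoints $s_l$, and let $J_l$ be the corresponding parts of $J$. Put

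$$F_l=\sigma_{s_l}\sigma^2_{s_l+\theta},\qquad x_{n,l}=n^{-1/2}\sum_{j\in J_l}\sum_aw_a\,e_j\otimes e_{j+m_*+a}^{\otimes2}.$$

By (2.1) and (2.3), the last sum differs from $\sum_l\mathbb I_3(F_lx_{n,l})$ by $O(N^{-H}+n^{-H})$ in $L^2$. The contraction of $x_{n,l}$ with a fixed $y\in L^2$, in any variable, has norm $\lesssim n^{-1/2}\|y\|$. The derivatives of $F_l$ are random combinations of finitely many fixed tensors. Hence (2.2) gives

$$\mathbb I_3(F_lx_{n,l})=F_l\,\mathbb I_3(x_{n,l})+o_p(1),\qquad\mathbb I_3(x_{n,l})=n^{-1/2}\sum_{j\in J_l}\sum_aw_a\,\xi_j(\xi^2_{j+m_*+a}-1).$$

The summands are orthogonal, and each $\xi_i$ occurs in boundedly many of them. So the $\mathbb I_3(x_{n,l})$ are uncorrelated, their variances tend to $2(1-2b)N^{-1}\sum_aw_a^2$, and their fourth cumulants are $O(1/n)$. They are also uncorrelated with every $Z(y)$.

A vector of multiple Wiener integrals of fixed orders is asymptotically Gaussian if its covariance converges and the fourth cumulant of each component tends to zero (Nourdin and Peccati 2012, Theorems 5.2.7 and 6.2.3). Apply this jointly with any finite family of $Z(y)$'s. It follows that the $\mathbb I_3(x_{n,l})$ converge stably to independent normal variables that are independent of $Z$. Letting $N\to\infty$ completes the proof. ∎

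*Proof of Theorem 4.4.* It suffices to argue along subsequences on which $\tau-m_*\to u\in[0,1]$.

Regard $T_3(m)$ as a function of the numbers $\mathcal C_n(a)$. It is unchanged when a common constant is added to them, or when they are multiplied by a common nonzero constant. If $|m-\tau|\le2$, it is smooth near the point $(\psi(a-\tau))_a$ and takes the value $\tau$ there. Also $\check\tau-m_*\to^pu$, and the weights in $\hat\theta_n$ are continuous in $\check\tau$.

By Lemma 5.4 and Taylor's formula, there is therefore a deterministic, finitely supported $w$ with $\sum_aw_a=0$ such that

$$n^{1-H}\Lambda_n\nabla_{m_*+a}\to^pw_a,\qquad\Lambda_nv_n^{-1}(\hat\theta_n-\theta)=\sum_aw_a\Xi_a+o_p(1).$$

Differentiating the noiseless identity $T_3(m)=\tau$ in $\tau$ gives $\sum_aw_a\psi'(a-u)=-1$. Hence $w\ne0$. By Lemma 5.5,

$$\Lambda_n^2v_n^{-2}\hat s_n^2\to^p\Gamma\sum_aw_a^2>0.$$

The sign of $\Lambda_n$ is deterministic. The theorem now follows from the stable convergence in Lemma 5.5 and from (5.1). ∎

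## 6. Proof of Theorem 4.5

Let $P_\theta^n$ be the law of $(Y_1,\dots,Y_n)$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence. Fix $\delta_0>0$, let $\theta\in[\delta_0,\delta)$, and take $n\ge2/\delta_0$. Until the final step we replace (A2) by the assumption that $f$ is Lipschitz, bounded, and bounded away from zero.

The returns feed back into later volatility, so they are not independent centred Gaussian variables given $V$. We use instead the fact that the volatility on each cell is determined before that cell begins.

### 6.1. A coupling

For $1\le i\le n$ let $\mathcal H_i=L^2(I_i)\times\{0\}$, and let $\mathcal H_0$ be the orthogonal complement of their sum. Let $\Pi_i$ be the projection on $\mathcal H_i$. Let $\mathcal F_i$ be generated by $Z$ on $\mathcal H_0\oplus\dots\oplus\mathcal H_i$. For an $\mathcal F_{i-1}$-measurable element $u$ of $\mathcal H_i$, the variable $Z(u)$ is defined by conditioning and equals the Itô integral. With $\kappa_t=K_{t-\theta}$, we have

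$$Y_i=Z(u_i),\qquad u_i(t)=f(Z(\kappa_t))\,e_i(t).$$

**Lemma 6.1.** *Let $\epsilon\le1$. Let $(\kappa'_t)_{t\in[0,1]}$ be a continuous family in $\mathcal H$, and let $O_i$ be operators on $\mathcal H_i$. Assume that*

1. *$\|\kappa'_t-\kappa_t\|\le\epsilon$, and $\Pi_j\kappa'_t=0$ whenever $j\ge1$ and $t_{j-1}\ge t-\theta$;*
2. *$O_ie_i=e_i$ and $\|O_i-\mathrm{Id}\|\le\min\{1/2,\epsilon n^H\}$.*

*Let $P'$ be the law of $\big(Z(O_i[f(Z(\kappa'_\cdot))e_i])\big)_{1\le i\le n}$. Then $\mathrm{KL}(P^n_\theta\,\|\,P')\lesssim n\epsilon^2$.*

*Proof.* We construct a second noise $Z'$ that produces exactly the same returns in the second model. Set $Z'=Z$ on $\mathcal H_0$. Once $Z'$ is defined on $\mathcal H_0\oplus\dots\oplus\mathcal H_{i-1}$, put

$$u'_i=O_i[f(Z'(\kappa'_\cdot))e_i],\qquad r_i=\frac{\|u_i\|}{\|u'_i\|},\qquad\nu_i=\frac{u_i}{\|u_i\|},\qquad\nu_i'=\frac{u_i'}{\|u_i'\|}.$$

These are $\mathcal F_{i-1}$-measurable, and both norms are bounded above and away from zero. Let $R_i$ be the rotation in the plane of $\nu_i'$ and $\nu_i$ that sends $\nu_i'$ to $\nu_i$. If the two vectors are parallel, take $R_i=\pm\mathrm{Id}$. Define

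$$L_i=\big(\mathrm{Id}+(r_i-1)\,\nu_i\otimes\nu_i\big)R_i,\qquad Z'(y)=Z(L_iy)\quad(y\in\mathcal H_i).$$

Then $L_iu_i'=u_i$, so $Z'(u'_i)=Y_i$. Since $\|R_i-\mathrm{Id}\|=\|\nu_i-\nu'_i\|$, we also have

$$|r_i-1|+\|L_i-\mathrm{Id}\|\lesssim\|u_i-u'_i\|.\tag{6.1}$$

Define a probability measure $\mathbb Q$ by

$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{i=1}^nr_i\exp\Big(-\frac{r_i^2-1}2Z(\nu_i)^2\Big).$$

Under $\mathbb Q$, given $\mathcal F_{i-1}$, the variable $Z(\nu_i)$ is $N(0,r_i^{-2})$. On the orthogonal complement of $\nu_i$ in $\mathcal H_i$, the process $Z$ remains isonormal and independent of $Z(\nu_i)$. Hence $Z'$ is conditionally isonormal on $\mathcal H_i$, and so it is isonormal over $\mathcal H$ under $\mathbb Q$.

Thus the vector $(Y_i)$ has law $P_\theta^n$ under $\mathbb P$ and law $P'$ under $\mathbb Q$. With $\Delta_i=\mathbb E\|u_i-u_i'\|^2$, this gives

$$\mathrm{KL}(P_\theta^n\|P')\le\mathrm{KL}(\mathbb P\|\mathbb Q)=\sum_i\mathbb E\Big\{\frac{r_i^2-1}2-\log r_i\Big\}\lesssim\sum_i\Delta_i.$$

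It remains to show that $\Delta_i\lesssim\epsilon^2$. Since $O_ie_i=e_i$,

$$u'_i-u_i=O_i\big[\{f(Z'(\kappa'_\cdot))-f(Z(\kappa_\cdot))\}e_i\big]+(O_i-\mathrm{Id})\big[(\sigma_\cdot-\sigma_{t_i})e_i\big].$$

The second term has mean square $\lesssim\epsilon^2n^{2H}\cdot n^{-2H}=\epsilon^2$. For the first term, let $t\in I_i$. By the support condition,

$$Z'(\kappa'_t)-Z(\kappa_t)=Z(\kappa_t'-\kappa_t)+\sum_{1\le j\le i-n\theta/2}Z\big((L_j-\mathrm{Id})\Pi_j\kappa'_t\big).$$

The summands are martingale differences under $\mathbb P$. By (6.1), the sum has mean square $\lesssim\sum_j\Delta_j\|\Pi_j\kappa_t'\|^2$. Since $\|\kappa'_t\|\lesssim1$, we obtain

$$\Delta_i\le C\epsilon^2+C\max_{1\le j\le i-n\theta/2}\Delta_j,$$

where an empty maximum is zero. At most $2/\delta_0+1$ iterations of this inequality give $\Delta_i\lesssim\epsilon^2$. ∎

Taking $\kappa'_t=K_{t-\theta-h}$ and $O_i=\mathrm{Id}$, we obtain for small $h>0$

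$$\mathrm{KL}(P_\theta^n\,\|\,P^n_{\theta+h})\lesssim nh^{2H}.\tag{6.2}$$

This suffices for $H\ge1/2$.

### 6.2. A time change

For $H<1/2$ the bound (6.2) is too weak. It counts changes of the volatility inside a cell, most of which the data cannot detect. We remove them by a time change that fixes every observation time and turns the lag $\theta$ into $\theta+h$.

**Proposition 6.2.** *Let $H<1/2$, $N=\lceil2/\delta_0\rceil+1$ and $n\theta\in\mathbb Z+1/(N+1)$. There is $c_0>0$ such that, for $0<h\le c_0/n$,*

$$\mathrm{KL}(P_\theta^n\,\|\,P_{\theta+h}^n)\lesssim n^{3-2H}h^2.$$

*Proof.* We use $t_i$, $I_i$ and $e_i$ for all $i\in\mathbb Z$.

**Construction of the time change.** The points $t_i+l\theta$ with $|i|\le n$ and $l\in\mathbb Z$ are distinct, with mutual distances $\gtrsim1/n$. Indeed, $\operatorname{dist}(ln\theta,\mathbb Z)\ge1/(N+1)$ for $1\le|l|\le N$, and $|l\theta|\ge2+\delta_0$ for $|l|>N$.

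Let $\omega_0$ be the piecewise linear function with $\omega_0(t_i+l\theta)=-t_i/\theta$. It is $\theta$-periodic and bounded, and its Lipschitz constant is $\lesssim n$. Put

$$\omega(t)=\big(t/\theta+\omega_0(t)\big)\mathbf 1_{[-1,1]}(t),\qquad\varphi(t)=t+h\,\omega(t).$$

Then $\omega$ vanishes at every $t_i$, and $\omega(t)-\omega(t-\theta)=1$ on $[0,1]$. Therefore

$$\varphi(t)-(\theta+h)=\varphi(t-\theta),\qquad t\in[0,1],\tag{6.3}$$

$$|\varphi(t)-\varphi(s)-(t-s)|\lesssim h\min\{1,n|t-s|\},\qquad s,t\in\mathbb R.\tag{6.4}$$

For small $c_0$, the map $\varphi$ is increasing and bi-Lipschitz, and it sends each cell onto itself.

**The model in the new time.** The function $\sqrt{\varphi'}\,e_i$ is a unit vector of $L^2(I_i)$ at distance $\lesssim nh$ from $e_i$. Let $O_i$ be multiplication by $\sqrt{\varphi'}$, followed by the plane rotation that sends $\sqrt{\varphi'}\,e_i$ to $e_i$. Let $O$ act as $O_i$ on each cell, in both coordinates of $\mathcal H$. Then $O$ fixes the functions that are constant on cells, and

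$$\|O-\mathrm{Id}\|\lesssim nh.\tag{6.5}$$

The operator $Wy=O(y\circ\varphi)$ is unitary on $\mathcal H$ and preserves each $\mathcal H_i$. Construct the model with lag $\theta+h$ from the isonormal process $Z\circ W$. By (6.3), its volatility at time $\varphi(t)$ is $f(Z(\kappa_t'))$, where

$$\kappa'_t=WK_{\varphi(t-\theta)}.$$

Its $i$th normalized return is therefore $Z(O_i[f(Z(\kappa'_\cdot))e_i])$. So $P^n_{\theta+h}$ is the law $P'$ of Lemma 6.1. The support condition holds because $K_{\varphi(a)}\circ\varphi$ vanishes to the right of $a\vee0$ and $O$ acts cell by cell.

By (6.5), the proposition follows from Lemma 6.1, with $\epsilon$ a constant multiple of $hn^{1-H}$, once we show that

$$\|\kappa'_t-\kappa_t\|\lesssim hn^{1-H}.\tag{6.6}$$

**The bound (6.6).** Let $a=t-\theta$, and let $\bar K_a$ be the cellwise average of $K_a$. Then

$$\kappa_t'-\kappa_t=O\big(K_{\varphi(a)}\circ\varphi-K_a\big)+(O-\mathrm{Id})(K_a-\bar K_a).$$

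For $x\in\{a,0\}$ and $r>0$, the mean value theorem and (6.4) give

$$|k(\varphi(x)-\varphi(x-r))-k(r)|\lesssim h\min\{1,nr\}\,r^{H-3/2}.$$

Both terms on the left vanish for $r\le0$. The right side has $L^2(dr)$-norm $\lesssim hn^{1-H}$. Since $\varphi(0)=0$, this bounds the first term.

For the second term, note that $\|k(\cdot+y)-k\|_{L^2}=c_H|y|^H$. Writing the variance on each cell as a double integral, we get

$$\|K_a-\bar K_a\|^2\le n\int_0^{1/n}\|K_a(\cdot+y)-K_a\|^2dy\lesssim n^{-2H}.$$

Together with (6.5), this proves (6.6). ∎

### 6.3. Completion of the proof

Return to $f$ satisfying (A2), and put $f_R(x)=f((-R)\vee x\wedge R)$. The preceding bounds apply to $f_R$. By the locality of the Itô integral, replacing $f$ by $f_R$ changes each $P_\theta^n$ with $\theta>0$ by at most

$$p_R=\mathbb P\Big\{\sup_{|t|\le1}|V_t|>R\Big\}$$

in total variation.

Choose $\theta_n$ tending to an interior point of $\Theta_0$, with $\delta_0$ smaller than that point and $n\theta_n\in\mathbb Z+1/(N+1)$. Fix an integer $M$ and put $\theta_{n,l}=\theta_n+3lcv_n$ for $0\le l<M$. These points lie in $\Theta_0$ for large $n$.

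Use (6.2) if $H\ge1/2$. Use Proposition 6.2 if $H<1/2$, in which case $nv_n\to0$. By Pinsker's inequality, for $cM\le1$ and large $n$,

$$\|P^n_{\theta_{n,l}}-P^n_{\theta_n}\|_{\mathrm{TV}}\le2p_R+C_R(cM)^{1/2}.$$

For any estimator, the $M$ events $\{|\tilde\theta_n-\theta_{n,l}|\le cv_n\}$ are disjoint. One of them has $P^n_{\theta_n}$-probability at most $1/M$. For that $l$,

$$\mathbb P_{\theta_{n,l}}\{|\tilde\theta_n-\theta_{n,l}|>cv_n\}\ge1-M^{-1}-2p_R-C_R(cM)^{1/2}.$$

Let $n\to\infty$, then $c\downarrow0$, and finally $M,R\to\infty$. ∎

## 7. Examples

The function $f(x)=\sigma_*e^{\nu x}$ with $\sigma_*,\nu>0$ satisfies (A2). So do $\sigma_*+e^{\nu x}$ and the bounded function $2+\tanh x$. The same estimator applies to all of them.

**Rough volatility.** For $H=0.1$, the order of magnitude reported by Gatheral et al. (2018), the optimal rate is $n^{-1.4}$. For $\theta\ne0$, the interval $\hat\theta_n\pm1.96\,\hat s_n$ has asymptotic coverage $95\%$. Its length is of order $n^{-0.4}$ sampling intervals.

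**Brownian volatility.** For $H=1/2$ the optimal rate is exactly $n^{-1}$, uniformly over $\Theta$. By comparison, the estimator of Wang and Mykland (2014) for the size of the leverage effect converges at the rate $n^{-1/4}$ without noise.

**Long-memory volatility.** For $H=3/4$ the optimal rate is $n^{-2/3}$. The error is then of order $n^{1/3}$ sampling intervals, and no estimator improves on this order even if all other parameters are known.
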